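# On the Minimax Rates of Bidirectional GANs for Low Intrinsic Data Dimension: The Latent Dimension Counts Half

Claude

*Autonomous unpublished manuscript*

## Abstract

Bidirectional GANs (BiGANs) learn an encoder together with a decoder, and their statistical guarantees are much weaker than those of ordinary GANs. For data of intrinsic dimension $s$ and an $\ell$-dimensional latent space, Chakraborty and Bartlett (2024) bound the error in the $\beta$-Hölder metric by, at best, $\tilde{\mathcal O}(n^{-\beta/(s+\ell)})$. They assume that a smooth invertible encoder-decoder pair exists, and ask whether this assumption can be removed. In this paper, we determine the minimax rate up to constants when the assumption is replaced by the absence of atoms, which is necessary. The rate is $n^{-\beta/\max\{s,\ell/2\}}$, and the factor $1/2$ comes from the birthday paradox. It is attained by ReLU networks whose depth depends on the closest pair in the sample. This dependence cannot be avoided: for networks whose size is fixed in advance, however large, the minimax rate is $n^{-\beta/\max\{s,\ell\}}$. Under the original assumption, the latent dimension can be removed from the rate altogether. More generally, if the latent law has intrinsic dimension $t$ and is seen only through $m$ samples, the minimax rate is $\min\{n,m^2\}^{-\beta/s}+\min\{m,n^2\}^{-\beta/t}$.

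## 1 Introduction

A generative adversarial network (GAN) learns a map that turns a latent law $\nu$ into an unknown data law $\mu$. Bidirectional GANs (Donahue et al., 2017; Dumoulin et al., 2017) also learn a map in the opposite direction. They seek a decoder $D$ and an encoder $E$ such that $(D(Z),Z)$ and $(X,E(X))$ have nearly the same law, where $X\sim\mu$ and $Z\sim\nu$.

For ordinary GANs, the role of dimension is well understood. Huang et al. (2022) obtained rates governed by the Minkowski dimension of the data. Chakraborty and Bartlett (2024, Theorem 28) obtained the rate $n^{-\beta/s}$ for every $s$ above the upper Wasserstein dimension of Weed and Bach (2019), with no structural assumption on $\mu$.

Less is known for BiGANs. Liu et al. (2021) gave a bound of order $n^{-1/(d+\ell)}$, up to logarithms, for absolutely continuous laws on $\mathbb R^d$ and $\mathbb R^\ell$. Chakraborty and Bartlett (2024, Theorem 17) replaced the ambient dimension by the intrinsic one. With $m$ latent samples, their bound is at best
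$$\tilde{\mathcal O}\big(n^{-\beta/(s+\ell)}+m^{-\beta/(d+\ell)}\big).\tag{1}$$
It requires a Hölder pair $(\tilde D,\tilde E)$ that matches the two joint laws exactly, which forces the supports of $\mu$ and $\nu$ to be homeomorphic. They ask whether this requirement can be dropped, as it can for GANs. They also identify the difficulty: no encoder turns $n$ data points into a continuous law.

An encoder, however, is evaluated on fresh data, and it can draw randomness from their fine-scale structure. Arora et al. (2017) used this idea for images with added noise. Yu (2018) showed that rapidly oscillating periodic maps turn any absolutely continuous input into approximately any prescribed output. For a general $\mu$, the scale at which such randomness appears is unknown and has to be learned. We show that $n$ samples suffice to extract about $n^2$ distinct codes, and no more.

**Contributions.** The main findings are as follows.

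- For a known absolutely continuous $\nu$, the minimax risk is of order $n^{-\beta/d_{\rm eff}}$, with $d_{\rm eff}$ given below (Theorem 5). No logarithmic factors are lost.

| Data laws of dimension at most $s$ | Estimators | $d_{\rm eff}$ |
|---|---|---|
| non-atomic | all | $\max\{s,\ell/2\}$ |
| non-atomic | ReLU networks of prescribed size | $\max\{s,\ell\}$ |
| polynomially small mass on small balls | either | $s$ |

- We find the three corresponding rates for all pairs $(n,m)$ when both laws are unknown (Theorem 6).
- Under the assumption behind (1), with a bounded latent density and $\ell>2\beta$, the bound improves to $n^{-\beta/s}+m^{-\beta/\ell}$ (Corollary 7).
- The lower bounds that involve $\ell$ hold along a subsequence for a single data law of dimension zero (Theorem 15). Thus, the GAN guarantee $n^{-\beta/s}$ has no analogue for any BiGAN estimator once $\ell>2s$.

Several of our tools are classical. The multiscale bound follows Dudley (1969) and Weed and Bach (2019). Matching samples along a space-filling order appears in Bernton et al. (2019), and Lemma 11 uses the counting-process martingale of Aalen (1978). Lemma 12 is a version of the leftover hash lemma (Impagliazzo et al., 1989). The networks combine bit extraction (Bartlett et al., 1998) with interpolation (Yang et al., 2022). Arora et al. (2018) used the birthday paradox for a different purpose, to measure the support size of a trained generator. Balakrishnan (2026) studies the related one-directional problem of estimating a transport map that need not be optimal. To our knowledge, the exponent $\ell/2$, the two-sample rate and the separation between prescribed and data-dependent network sizes are new.

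**Organization.** Sections 2 and 3 define the problem and the classes of distributions. Section 4 states the main results and constructs the estimator. Section 5 gives the lower bounds, and Section 6 concludes. The remaining proofs are in the Appendices.

## 2 Background

**Notations.** We write $[k]=\{1,\dots,k\}$, $x\vee y=\max\{x,y\}$, $x\wedge y=\min\{x,y\}$ and $\operatorname{frac}(y)=y-\lfloor y\rfloor$. Norms and balls are taken in $\ell_\infty$. For a measure $\gamma$, we write $\gamma f=\int f\,d\gamma$, and $T_\sharp\gamma$ is its image under $T$. The constants in $\lesssim$ and $\asymp$ may depend on $d,\ell,\beta$ and the parameters of the classes below, and in lower bounds on a known $\nu$. They never depend on $n$ or $m$.

**Definition 1 (Hölder metric).** For $\beta>0$, let
$$\|f\|_{\mathscr H^\beta}=\sum_{|\mathbf a|\le\lfloor\beta\rfloor}\|\partial^{\mathbf a}f\|_\infty+\sum_{|\mathbf a|=\lfloor\beta\rfloor}\sup_{x\ne y}\frac{|\partial^{\mathbf a}f(x)-\partial^{\mathbf a}f(y)|}{\|x-y\|^{\beta-\lfloor\beta\rfloor}},$$
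and let $\|P-P'\|_\beta=\sup\{|Pf-P'f|:\|f\|_{\mathscr H^\beta}\le1\}$.

On a bounded set, $\|\cdot\|_1$ is equivalent to the Wasserstein-1 distance. We use the following scaling fact: for $0<\rho\le1$,
$$\|\partial^{\mathbf a}g\|_\infty\lesssim\rho^{-|\mathbf a|}\ \text{ for all }|\mathbf a|\le\lfloor\beta\rfloor+1\quad\Longrightarrow\quad\|\rho^\beta g\|_{\mathscr H^\beta}\lesssim1.\tag{2}$$

### 2.1 Bidirectional GANs

Let $\mu$ and $\nu$ be probability measures on $[0,1]^d$ and $[0,1]^\ell$. Let $P_E$ be the law of $(X,E(X))$ and $P_D$ the law of $(D(Z),Z)$. The BiGAN risk is
$$\mathfrak R(D,E)=\|P_E-P_D\|_\beta.$$
It is unchanged when the roles of $(\mu,E)$ and $(\nu,D)$ are exchanged. Testing with functions of one argument gives
$$\mathfrak R(D,E)\ge\|\mu-D_\sharp\nu\|_\beta\vee\|E_\sharp\mu-\nu\|_\beta.\tag{3}$$

**Definition 2 (Estimators).** An *estimator* is a jointly measurable rule that turns the samples and an independent random seed into bounded maps $\hat D:[0,1]^\ell\to\mathbb R^d$ and $\hat E:[0,1]^d\to\mathbb R^\ell$. It has *prescribed size* if there is a number $W$, depending only on the sample sizes, such that both maps are always ReLU networks with at most $W$ weights and with outputs bounded by $W$.

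A network with layer widths $N_0,\dots,N_L$ has $\sum_iN_iN_{i-1}$ weights. We restrict neither the magnitudes of the weights nor the growth of $W$. The empirical BiGAN minimizers in the works cited above have prescribed size.

## 3 Intrinsic Dimension of the Distributions

Let $\mathscr N_\epsilon(\mu,\tau)$ be the least number of open $\epsilon$-balls whose union has $\mu$-mass at least $1-\tau$. The upper Wasserstein dimension $d^*_\beta(\mu)$ is the infimum of all $s>2\beta$ such that
$$\limsup_{\epsilon\downarrow0}\frac{\log\mathscr N_\epsilon(\mu,\epsilon^{s\beta/(s-2\beta)})}{\log(1/\epsilon)}\le s.$$
Minimax statements require a uniform version of this condition.

**Definition 3.** For $s>2\beta$ and $A\ge1$, let $\mathbb M_d(s,A)$ be the set of non-atomic probability measures $\mu$ on $[0,1]^d$ such that
$$\mathscr N_\epsilon\big(\mu,\epsilon^{s\beta/(s-2\beta)}\big)\le A\epsilon^{-s}\qquad\text{for all }\epsilon\in(0,1).$$
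For $\kappa>0$, let $\mathbb M^\kappa_d(s,A)$ consist of those members that also satisfy the Frostman condition $\mu(B(x,r))\le Ar^\kappa$ for all $x$ and all $r>0$.

Every non-atomic $\mu$ with $d^*_\beta(\mu)<s$ lies in $\mathbb M_d(s,A)$ for some $A$. Every non-atomic law on $[0,1]^\ell$ lies in $\mathbb M_\ell(t,2^\ell)$ whenever $t\ge\ell$ and $t>2\beta$. The covering condition enters the upper bounds only through the next lemma, which is proved in Appendix A.

**Lemma 4.** Let $\mu\in\mathbb M_d(s,A)$ and $n\ge2$. There is a Borel set $S$ with $\mu(S^c)\lesssim n^{-\beta/s}$ such that, for every $j\ge0$, $S$ meets at most $N_j=C(2^{js}+n^{1-2\beta/s})$ cubes of any axis-parallel grid of side $2^{1-j}$. Here $C\ge1$ depends only on $d,s,A$.

## 4 Theoretical Analyses

### 4.1 Assumptions

**A1.** The samples $X_1,\dots,X_n\sim\mu$ and $Z_1,\dots,Z_m\sim\nu$ are independent, with $n,m\ge2$, and both laws are non-atomic.

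When $\nu$ is non-atomic, atoms of $\mu$ must be excluded. An atom of $\mu$ gives $E_\sharp\mu$ an atom at least as heavy, so (3) keeps the risk bounded away from zero.

The following assumption of Chakraborty and Bartlett (2024) is used only in Corollary 7.

**B1.** There are Hölder maps $\tilde D$ and $\tilde E$, of orders $\alpha_d,\alpha_e>0$, such that $P_{\tilde E}=P_{\tilde D}$.

### 4.2 Main Results

In both theorems, $A$ is any sufficiently large constant. We begin with the usual setting, in which $\nu$ is known.

**Theorem 5 (Known latent law).** Let $\nu$ be a known absolutely continuous law on $[0,1]^\ell$. Let $2\beta<s\le d$ and $0<\kappa\le s$. The minimax risk $\inf\sup_\mu\mathbb E\,\mathfrak R(\hat D,\hat E)$ is of order

- (a) $n^{-\beta/(s\vee\frac\ell2)}$ over $\mathbb M_d(s,A)$, for arbitrary estimators;
- (b) $n^{-\beta/(s\vee\ell)}$ over $\mathbb M_d(s,A)$, for estimators of prescribed size;
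- (c) $n^{-\beta/s}$ over $\mathbb M_d^\kappa(s,A)$, for either kind.

Each rate is attained by ReLU networks that also satisfy $\mathbb E\|\hat D(\hat E(X))-X\|^\beta\lesssim n^{-\beta/s}$ for a fresh $X\sim\mu$.

**Theorem 6 (Both laws unknown).** Suppose A1 holds, $2\beta<s\le d$, $2\beta<t\le\ell$ and $0<\kappa\le s\wedge t$. The minimax risk $\inf\sup_{\mu,\nu}\mathbb E\,\mathfrak R(\hat D,\hat E)$ is of order

- (a) $(n\wedge m^2)^{-\beta/s}+(m\wedge n^2)^{-\beta/t}$ over $\mathbb M_d(s,A)\times\mathbb M_\ell(t,A)$, for arbitrary estimators;
- (b) $(n\wedge m)^{-\beta/(s\vee t)}$ over the same class, for estimators of prescribed size;
- (c) $n^{-\beta/s}+m^{-\beta/t}$ over $\mathbb M^\kappa_d(s,A)\times\mathbb M^\kappa_\ell(t,A)$, for either kind.

The upper bounds are attained by ReLU networks and hold for all $s,t>2\beta$, $\kappa>0$ and $A\ge1$.

**Corollary 7.** Suppose A1 and B1 hold, $\nu$ has a bounded density, $\ell>2\beta$ and $s>d^*_\beta(\mu)$. Then an estimator of prescribed size satisfies $\mathbb E\,\mathfrak R(\hat D,\hat E)\lesssim n^{-\beta/s}+m^{-\beta/\ell}$.

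*Proof.* Since $\tilde E_\sharp\mu=\nu$, we have $\mu(B(x,r))\le\nu\big(B(\tilde E(x),Cr^{\alpha_e\wedge1})\big)\lesssim r^{\ell(\alpha_e\wedge1)}$. Hence both laws satisfy a Frostman condition, and Theorem 6(c) applies with $t=\ell$. ∎

**Implications for BiGANs.** Assumption B1 can be removed, and the resulting rate is still faster than (1). The GAN rate $n^{-\beta/s}$ survives the removal exactly when $\ell\le2s$. For estimators of prescribed size, it survives exactly when $\ell\le s$. The reconstruction bound in Theorem 5 shows that the codes determine the data to within the estimation scale. This distinguishes them from the pure-noise codes of Arora et al. (2017).

**Comparison of Rates with Recent Literature.** Take $\beta=\alpha_d=\alpha_e=1$ and $\ell\ge3$ in Corollary 7. Then $\mu$ is supported on a Lipschitz image of $[0,1]^\ell$, so we may take $s=\ell$. With enough latent samples, (1) gives about $n^{-1/(2\ell)}$, whereas Corollary 7 gives $n^{-1/\ell}$. The ambient dimension $d$ also disappears from the exponent of $m$.

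**Network Sizes.** For $n\le m$, the networks in parts (b) and (c) have depth $\mathcal O(\log m)$ and $\mathcal O(m)$ weights. Those in part (a) have a further $\mathcal O(\log(2+1/\Delta))$ layers of constant width, where $\Delta$ is the smallest gap between scalar keys of the data points. By part (b), no function of the sample sizes can replace this data-dependent depth.

**Scaling of $m$.** By Theorem 6(a), latent samples beyond $m=n^2$ do not improve the minimax rate. For estimators of prescribed size, the improvement already stops at $m=n$.

### 4.3 Proof of the Upper Bounds

#### 4.3.1 The Estimator

Assume that $2\le n\le m$ are powers of two. Put $q=m/n$ and $J=\lceil(\log_2n)/(2\beta)\rceil$. The idea is to sort both samples and cut the latent sample into $q$ consecutive blocks of $n$ points. A hash of $x$ selects a block, and the rank of $x$ selects a point in that block.

*Keys.* Draw $\theta$ uniformly from $[0,1)^d$ and $u$ uniformly from $[0,\frac1{2d}]^d$. The *level-$j$ cubes* are the half-open dyadic subcubes of $-\theta+[0,2)^d$ of side $2^{1-j}$. For $x\in[0,1]^d$, write each integer $\lfloor2^{J-1}(x_e+\theta_e)\rfloor$, $e\in[d]$, with $J$ binary digits. Interleave these digits, most significant first, to form an integer $I(x)$. The *key* of $x$ is
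$$\pi(x)=I(x)+\langle u,x\rangle.$$
For $j\le J$, the level-$j$ cube containing $x$ is indexed by $\lfloor\pi(x)/2^{d(J-j)}\rfloor$. Thus the cubes of each level are ordered consistently with the keys.

For $0<\delta\le1/2$, the inequality $|\pi(x)-\pi(x')|<\delta$ forces $I(x)=I(x')$. Conditioning on all but one coordinate of $u$ therefore gives, for $x\ne x'$,
$$\mathbb P\big(|\pi(x)-\pi(x')|<\delta\big)\le4d\,\delta/\|x-x'\|.\tag{4}$$
By (4) and Fubini's theorem, $\pi_\sharp\mu$ is almost surely non-atomic. Define latent keys $\pi'$ and latent cubes in the same way, with independent seeds and the same $J$.

*Ranks.* Sort the samples by key, as $X_{(1)},\dots,X_{(n)}$ and $Z_{(1)},\dots,Z_{(m)}$. Set
$$i(x)=1+\#\{l<n:\pi(X_{(l)})<\pi(x)\},\qquad r(z)=1+\#\{l<m:\pi'(Z_{(l)})<\pi'(z)\}.$$
Let $\Delta$ be the smallest distance between two of the keys $\pi(X_1),\dots,\pi(X_n)$.

*Hash.* Choose a scale $\delta\in(0,1/2]$, which may depend on the data keys. Draw $a$ uniformly from $[0,m/\delta]$ and $b$ uniformly from $[0,1]$, and set
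$$h(x)=\big\lfloor q\operatorname{frac}(a\pi(x)+b)\big\rfloor\in\{0,\dots,q-1\}.$$

The encoder and decoder are
$$E(x)=Z_{(nh(x)+i(x))},\qquad D(z)=X_{(i)}\ \text{ when }r(z)=nc+i\text{ with }i\in[n],\ 0\le c<q.$$
Their accuracy depends on the collision probability
$$\chi(\delta)=(\mu\otimes\mu)\{(x,x'):|\pi(x)-\pi(x')|<\delta\}.$$

**Proposition 8.** Let $\mu\in\mathbb M_d(s,A)$, $\nu\in\mathbb M_\ell(t,A)$ and $\epsilon=n^{-1/s}\vee m^{-1/t}$. The ReLU versions $(\hat D,\hat E)$ of these maps, given by Lemma 14 below, satisfy
$$\mathbb E\,\mathfrak R(\hat D,\hat E)\lesssim\epsilon^\beta\Big(1+\mathbf 1\{m>n\}\sqrt{m\,\mathbb E\chi(\delta)}\Big),\qquad\mathbb E\|\hat D(\hat E(X))-X\|^\beta\lesssim n^{-\beta/s}.$$

The proof, in Appendix C, combines the following steps.

#### 4.3.2 Error Decomposition

For $0\le c<q$, let $P_c$ be the law of $(X,Z_{(nc+i(X))})$ with the samples held fixed. Define
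$$\Gamma_c=\frac1n\sum_{i=1}^n\delta_{(X_{(i)},Z_{(nc+i)})},\qquad\bar P=\frac1q\sum_cP_c,\qquad\Gamma=\frac1q\sum_c\Gamma_c.$$
By the triangle inequality,
$$\mathfrak R(D,E)\le\|P_E-\bar P\|_\beta+\frac1q\sum_c\|P_c-\Gamma_c\|_\beta+\|\Gamma-P_D\|_\beta.\tag{5}$$
All three terms are controlled through one second-moment property.

**Definition 9.** Two random probability measures $P,P'$ are *$v$-close* if the following holds. Let $(f_l)$ be a finite, non-random family of Borel functions with $\sum_l|f_l|\le1$, and let $K\ge1$. If almost surely $(P+P')|f_l|>0$ for at most $K$ indices $l$, then $\mathbb E\sum_l|Pf_l-P'f_l|\le\sqrt{Kv}$.

**Lemma 10.** Let $P,P'$ be $v$-close measures on a fixed cube of side $2$, and let $G$ be a fixed Borel set. Suppose that, for each $0\le j\le J_*$, almost surely at most $K_j\ge1$ dyadic subcubes $Q$ of side $2^{1-j}$ satisfy $(P+P')(Q\cap G)>0$. Then
$$\mathbb E\|P-P'\|_\beta\lesssim\mathbb E(P+P')(G^c)+2^{-J_*\beta}+\sum_{j=0}^{J_*}2^{-j\beta}\sqrt{K_jv}.$$

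#### 4.3.3 Bounding the Sorting and Hashing Errors

The next lemma handles the last two terms of (5). It captures the cancellation that is needed when $\beta>1$.

**Lemma 11.** Let $W_1,\dots,W_k$ be i.i.d. with law $\gamma$, and let $\pi$ be a real Borel function with $\pi_\sharp\gamma$ non-atomic. Define $W_{(i)}$ and the rank $i(\cdot)\in[k]$ as above, and fix points $y_1,\dots,y_k$. Then the image of $\gamma$ under $w\mapsto(w,y_{i(w)})$ and the measure $\frac1k\sum_i\delta_{(W_{(i)},y_i)}$ are $(9/k)$-close.

**Lemma 12.** Conditionally on both samples and on the keys, $P_E$ has mean $\bar P$, and $P_E$ and $\bar P$ are $(\chi(\delta)+1/m)$-close.

The exponent $\ell/2$ comes from the first inequality of the following lemma. It says that two fresh keys rarely come closer than the closest pair in the sample.

**Lemma 13.** Let $T,T',T_1,\dots,T_n$ be i.i.d. with a non-atomic law on $\mathbb R$, and let $\Delta=\min_{l\ne l'}|T_l-T_{l'}|$. Then
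$$\mathbb P(|T-T'|<\Delta)\le\frac6{n^2},\qquad\mathbb P\big(\min_l|T-T_l|<\Delta\big)\le\frac2{n+1}.$$

**Lemma 14.** There are ReLU networks $\hat D,\hat E$ with values in $[0,1]^d$ and $[0,1]^\ell$, depth $\mathcal O(\log(m/\delta))$ and $\mathcal O(m+\log(1/\delta))$ weights, such that
$$\mathbb P(\hat E(X)\ne E(X))\lesssim\frac1n,\qquad\mathbb P(\hat D(Z)\ne D(Z))\lesssim\frac1m,\qquad\mathbb P\big(\exists\,l:\hat D(Z_l)\ne D(Z_l)\big)\lesssim\frac1m.$$
Here $X$ and $Z$ are fresh, and the probabilities also average over the samples and seeds.

#### 4.3.4 Completing the Proofs

For Theorem 6, symmetry lets us assume $n\le m$. Discarding samples lets us assume that both are powers of two.

- For (a), discard further latent samples so that $m\le n^2$, and take $\delta=\Delta\wedge\frac12$. Lemma 13 gives $\mathbb E\chi(\delta)\le6/n^2\le6/m$.
- For (b), keep only $m=n$ latent samples and take $\delta=1/2$.
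- For (c), take $\delta=m^{-2/(\kappa\wedge1)}$. Splitting according to whether $\|x-x'\|<\sqrt\delta$ and using (4) gives $\mathbb E\chi(\delta)\le A\delta^{\kappa/2}+4d\sqrt\delta\lesssim1/m$. Only $\mu$ needs the Frostman condition here.

In each case, Proposition 8 gives the stated upper bound. For Theorem 5, take $t=\ell\vee s$ and draw $m=n^2$, $m=n$ and $m=\lceil n^{t/s}\rceil$ latent samples in parts (a), (b) and (c), respectively. ∎

## 5 Lower Bounds for Arbitrary Estimators

Call $\nu$ *$t$-spread* if there is $c_\nu\in(0,1]$ such that, for every $N$, every union of $N$ balls of radius $c_\nu N^{-1/t}$ has $\nu$-mass at most $1/16$. Every absolutely continuous law on $[0,1]^\ell$ is $\ell$-spread, because such a union has volume at most $(2c_\nu)^\ell$.

**Theorem 15.** Let $\nu$ be known and $t$-spread. There are a constant $c_0>0$ and a compact set $\mathcal K\subset[0,1]^d$ of Minkowski dimension zero with the following property. Let $(\hat E_n)$ be the encoders of any sequence of estimators. Put $p=1$ if they have prescribed size, and $p=2$ otherwise. Then some non-atomic $\mu$ on $\mathcal K$ satisfies
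$$\limsup_{n\to\infty}\ n^{p\beta/t}\,\mathbb E\|(\hat E_n)_\sharp\mu-\nu\|_\beta\ge c_0.$$
Moreover, for each $n$, some non-atomic $\mu$ on $\mathcal K$ satisfies $\mathbb E\|(\hat E_n)_\sharp\mu-\nu\|_\beta\ge c_0n^{-p\beta/t}$.

The hard law consists of $2n^2$ tiny clusters. With constant probability, no two samples share a cluster, and then the sample reveals nothing about the cluster diameter. If that diameter is small enough, the learned encoder is nearly constant on many clusters. A network of prescribed size is nearly constant on most small enough unseen clusters whatever the data reveal, so $2n$ clusters suffice against it. The proof is in Appendix D.1.

We also need the usual cost of estimating $\mu$, over our classes. It is proved in Appendix D.2.

**Proposition 16.** Let $2\beta<s\le d$ and $0<\kappa\le s$, and let $A$ be sufficiently large. Then $\mathbb M^\kappa_d(s,A)$ contains an $s$-spread law. For any known $\nu$ and any estimator,
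$$\sup_{\mu\in\mathbb M^\kappa_d(s,A)}\mathbb E\|\mu-\hat D_\sharp\nu\|_\beta\gtrsim n^{-\beta/s}.$$

*Proof of the lower bounds in Theorems 5 and 6.* For large $A$, every non-atomic law on $\mathcal K$ lies in $\mathbb M_d(s,A)$. Theorem 5 now follows from (3), Proposition 16 and Theorem 15 with $t=\ell$.

For Theorem 6, fix a $t$-spread $\nu\in\mathbb M_\ell^\kappa(t,A)$ and regard the latent sample as part of the seed. The same results give the lower bound $n^{-\beta/s}$ in all three parts, $n^{-2\beta/t}$ in (a), and $n^{-\beta/t}$ in (b). Exchanging the two spaces gives $m^{-\beta/t}$, $m^{-2\beta/s}$ and $m^{-\beta/s}$, respectively. In each part, the largest of these bounds has the stated order. ∎

## 6 Discussions and Conclusion

Without an invertible model, the cost of learning an encoder is set by the randomness that can be reliably extracted from a fresh data point. Networks of prescribed size can produce about $n$ distinct codes, and data-dependent networks about $n^2$. A Frostman condition removes this limit. The data and latent dimensions never add in the minimax rate.

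Our lower bounds cover all empirical BiGAN minimizers, but our upper bounds concern the explicit randomized estimator of Section 4.3. We do not claim that minimizing the empirical objective attains them. Indeed, Step 3 of Appendix D.1 shows that the objective with known $\nu$ is at least of order $n^{-\beta/\ell}$ at every pair, since the encoded sample has only $n$ atoms. When $\ell>s$, the optimal risk is therefore polynomially smaller than the smallest possible training loss.

Our networks have large weights, and for $m>n$ we control $\hat D\circ\hat E$ but not $\hat E\circ\hat D$. We also claim no lower bound within the class defined by B1, where smoothness may allow faster rates.

# Appendices

## A Proofs from Section 3

*Proof of Lemma 4.* Let $j_0\ge1$ be the least integer with $2^{j_0s}\ge n^{1-2\beta/s}$. For each $j\ge j_0$, choose a union $S_j$ of at most $A2^{js}$ balls of radius $2^{-j}$ with $\mu(S_j^c)\le2^{-js\beta/(s-2\beta)}$. Put $S=\bigcap_{j\ge j_0}S_j$. Summing the geometric series gives
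$$\mu(S^c)\lesssim2^{-j_0s\beta/(s-2\beta)}\le n^{-\beta/s}.$$
A ball of radius at most $2^{-j}$ meets at most $2^d$ grid cubes of side $2^{1-j}$. Since $S\subset S_{j\vee j_0}$, the set $S$ meets at most $2^dA2^{(j\vee j_0)s}$ of them. Finally, $2^{j_0s}\le2^sn^{1-2\beta/s}$. ∎

## B Proofs of the Lemmata from Section 4.3

### B.1 Proof of Lemma 10

Let $\|\psi\|_{\mathscr H^\beta}\le1$. On each dyadic cube $Q$ of side $2^{1-j}$, let $\psi_j$ be the Taylor polynomial of $\psi$ of degree $\lfloor\beta\rfloor$ at the center $x_Q$. Put $\psi_{-1}=0$. Then $|\psi-\psi_j|\lesssim2^{-j\beta}$, so on $Q$ the difference $\psi_j-\psi_{j-1}$ is a polynomial bounded by $C2^{-j\beta}$. By equivalence of norms on polynomials of bounded degree, its coefficients in the basis $(2^j(x-x_Q))^{\mathbf a}$, $|\mathbf a|\le\lfloor\beta\rfloor$, are $\mathcal O(2^{-j\beta})$.

Put $f_{Q,\mathbf a}(x)=\mathbf 1_{Q\cap G}(x)(2^j(x-x_Q))^{\mathbf a}$. Telescoping $\psi\mathbf 1_G$ gives
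$$\|P-P'\|_\beta\lesssim(P+P')(G^c)+2^{-J_*\beta}+\sum_{j\le J_*}2^{-j\beta}\sum_{\mathbf a}\sum_Q|Pf_{Q,\mathbf a}-P'f_{Q,\mathbf a}|.$$
For each $j$ and $\mathbf a$, we have $\sum_Q|f_{Q,\mathbf a}|\le1$. Apply Definition 9 to this family with $K=K_j$. ∎

### B.2 Proof of Lemma 11

Write $P$ for the image measure and $P'$ for the discrete one. Let $U=F\circ\pi$, where $F$ is the distribution function of $\pi_\sharp\gamma$. Under $\gamma$, $U$ is uniform on $[0,1]$, and almost surely it orders points as $\pi$ does. Put $U_{(i)}=U(W_{(i)})$ and $U_{(0)}=0$.

Let $\tilde P$ be $P$ reweighted by the density
$$w\mapsto\xi(w)=\frac{\#\{l:U(W_l)\ge U(w)\}}{k(1-U(w))}.$$
The numerator is binomial, so $\xi(w)$ has mean $1$ and variance $U(w)/(k(1-U(w)))$. Therefore,
$$\mathbb E\int|\xi-1|\,d\gamma\le\frac1{\sqrt k}\int_0^1\sqrt{\frac x{1-x}}\,dx\le\frac2{\sqrt k}.\tag{6}$$

Fix a Borel function $f$ with $|f|\le1$, and put $f_i=f(\cdot,y_i)$. Define
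$$\Lambda_i(x)=\int_{U_{(i-1)}<U\le x}f_i\,\frac{k-i+1}{1-U}\,d\gamma,\qquad\zeta_i=f_i(W_{(i)})-\Lambda_i(U_{(i)}).$$
The numerator of $\xi$ equals $k-i+1$ on $\{U_{(i-1)}<U\le U_{(i)}\}$, and it vanishes on $\{U>U_{(k)}\}$. Hence $P'f-\tilde Pf=\frac1k\sum_i\zeta_i$.

Write $\mathbb E_i$ and $\mathbb P_i$ for conditioning on $W_{(1)},\dots,W_{(i-1)}$, and put $k_i=k-i+1$. Conditionally, $W_{(i)}$ is the lowest of $k_i$ independent draws from $\gamma$ conditioned on $\{U>U_{(i-1)}\}$. On that set, its density with respect to $\gamma$ is
$$\frac{k_i(1-U(w))^{k_i-1}}{(1-U_{(i-1)})^{k_i}}=\frac{k_i}{1-U(w)}\,\mathbb P_i\big(U_{(i)}\ge U(w)\big).$$
By Fubini's theorem, whenever $g(W_{(i)})$ is conditionally integrable,
$$\mathbb E_i\,g(W_{(i)})=\mathbb E_i\int_{U_{(i-1)}<U\le U_{(i)}}g\,\frac{k_i}{1-U}\,d\gamma.\tag{7}$$
Taking $g=f_i$ gives $\mathbb E_i\zeta_i=0$.

Next, $|\Lambda_i(U_{(i)})|\le k_i\log\frac{1-U_{(i-1)}}{1-U_{(i)}}$, which is conditionally a standard exponential variable. Since $U$ has no atoms,
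$$\Lambda_i(x)^2=2\int_{U_{(i-1)}<U\le x}\Lambda_i(U)\,f_i\,\frac{k_i}{1-U}\,d\gamma.$$
Thus (7) with $g=\Lambda_i(U)f_i$ gives $\mathbb E_i\Lambda_i(U_{(i)})^2=2\,\mathbb E_i[\Lambda_i(U_{(i)})f_i(W_{(i)})]$. It follows that $\mathbb E_i\zeta_i^2=\mathbb E_if_i(W_{(i)})^2$. Martingale differences are orthogonal, so
$$\mathbb E(P'f-\tilde Pf)^2=\tfrac1k\,\mathbb E\,P'(f^2).$$

Now let $(f_l)$ and $K$ be as in Definition 9. Since $\tilde P\ll P$, at most $K$ of the numbers $P'f_l-\tilde Pf_l$ are non-zero. Also $\sum_lf_l^2\le1$. The Cauchy–Schwarz inequality gives $\mathbb E\sum_l|P'f_l-\tilde Pf_l|\le\sqrt{K/k}$. Adding (6) gives the bound $3\sqrt{K/k}$. ∎

### B.3 Proof of Lemma 12

All expectations here are over $(a,b)$. Put $V(x)=\operatorname{frac}(a\pi(x)+b)$. For each $x$, this variable is uniform and independent of $a$. Hence $h(x)$ is uniform and $\mathbb EP_E=\bar P$.

Suppose $|\pi(x)-\pi(x')|\ge\delta$. Then $a(\pi(x')-\pi(x))$ is uniform on an interval of length at least $m$, so its fractional part has a density within $1/m$ of $1$. The same is therefore true of the joint density of $(V(x),V(x'))$ on $[0,1]^2$.

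Let $(f_l)$ be as in Definition 9, and put $Y_l(x)=f_l(x,E(x))$, which depends on $(a,b)$ only through $V(x)$. For pairs as above,
$$\sum_l\operatorname{Cov}(Y_l(x),Y_l(x'))\le\frac1m\sum_l\mathbb E|Y_l(x)|\,\mathbb E|Y_l(x')|\le\frac1m.$$
For all other pairs, the sum is at most $\frac12\sum_l\mathbb E[Y_l(x)^2+Y_l(x')^2]\le1$. Integrating against $\mu\otimes\mu$ gives
$$\sum_l\mathbb E(P_Ef_l-\bar Pf_l)^2\le\chi(\delta)+1/m.$$
At most $K$ of the differences are non-zero, so the Cauchy–Schwarz inequality finishes the proof. ∎

### B.4 Proof of Lemma 13

Among the $n+2$ points, call a pair *tight* if its distance is smaller than every distance among the other $n$ points. Two disjoint pairs cannot both be tight.

Suppose there are four tight pairs. Four pairwise intersecting pairs must share a common point $x$. Let $y$ be the partner of $x$ that is farthest from it. Two of the other three partners lie on the same side of $x$, so their distance is at most $|x-y|$. This contradicts the tightness of $\{x,y\}$. There are thus at most three tight pairs, and exchangeability gives
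$$\mathbb P(|T-T'|<\Delta)\le3\Big/\binom{n+2}2\le\frac6{n^2}.$$

If $\min_l|T-T_l|<\Delta$, then $T$ belongs to every closest pair among $T,T_1,\dots,T_n$. At most two of these $n+1$ points can have that property. Exchangeability gives the second bound. ∎

### B.5 Proof of Lemma 14

The ramp $\phi_\eta(v)=\eta^{-1}(\operatorname{ReLU}(v+\eta)-\operatorname{ReLU}(v))$ equals $0$ for $v\le-\eta$ and $1$ for $v\ge0$.

*Digits.* If $y\in[0,2^L)$ and $\operatorname{frac}(y)\le1-\eta$, then $\phi_\eta(y-2^{L-1})$ is the leading digit in the $L$-digit binary expansion of $\lfloor y\rfloor$. Subtracting $2^{L-1}$ times this digit preserves the fractional part, so we can iterate. Hence a network of constant width and depth $\mathcal O(L)$ computes any fixed linear combination of the digits of $\lfloor y\rfloor$ for all such $y$. Take $\eta=m^{-2}$.

*Keys and hash.* Applying this to $y=2^{J-1}(x_e+\theta_e)$ for each $e$ computes $\pi(x)$, and $\pi'(z)$ is computed likewise. The hash is $h(x)=\lfloor y\rfloor\bmod q$ for $y=q(a\pi(x)+b)$. It is a linear combination of the last $\log_2q$ digits of a number with $\mathcal O(\log(m/\delta))$ digits. For a fixed input, each of these numbers $y$ has a uniform fractional part. The computations therefore fail with probability $\mathcal O(m^{-2})$.

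*Ranks.* The function
$$1+\sum_{l<n}\phi_\Delta\big(\pi(x)-\pi(X_{(l)})-\Delta\big)$$
equals $i(x)$ unless $0<\pi(x)-\pi(X_l)<\Delta$ for some $l$. This exception never occurs at a sample point. By Lemma 13, it occurs for a fresh point with probability at most $2/(n+1)$. The rank $r(z)$ is handled in the same way, using the smallest latent gap.

*Look-up.* Interpolate the sequences $l\mapsto Z_{(l)}$ and $nc+i\mapsto X_{(i)}$ linearly between the integers of $[m]$, and extend them by constants. Each interpolant needs one hidden layer of $m$ units and takes values in the relevant unit cube.

Compose these pieces, carrying intermediate values along by $y=\operatorname{ReLU}(y)-\operatorname{ReLU}(-y)$. Each network has two layers of width $\mathcal O(m)$, which we separate by a narrow layer. All other layers have constant width. This gives the size bounds. Union bounds over the failure events give the three probability bounds. ∎

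## C Proof of Proposition 8

We condition on the seeds of both keys, and average over them at the end by Jensen's inequality.

Apply Lemma 4 to $(\mu,n)$ and $(\nu,m)$. This gives sets $S$ and $S'$, with cube counts $N_j$ and $M_j\asymp2^{jt}+m^{1-2\beta/t}$. Put $G=S\times S'$ and $J_*=\lfloor\log_2(1/\epsilon)\rfloor$. Since $s>2\beta$, we have $J_*\le J$. The level-$j$ cubes in the joint space are the products of a data cube and a latent cube of level $j$.

**Step 1: mass outside $G$.** By exchangeability, each value of $i(X)$ has probability at most $2/n$, and each value of $r(Z)$ has probability at most $2/m$. The two samples are independent. Hence the expected marginals of $\bar P$, $\Gamma$ and $P_D$ are at most $2\mu$ and $2\nu$. By Lemma 12, the same holds for $P_E$. Each of these four measures therefore gives $G^c$ expected mass at most $2\mu(S^c)+2\nu(S'^c)\lesssim\epsilon^\beta$.

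**Step 2: counting cubes.** We use the fact that a chain in $[N]\times[M]$, under the coordinatewise order, has at most $N+M$ elements. Fix $j\le J_*$. Let $M_{j,c}$ be the number of level-$j$ latent cubes that meet
$$S'\cap\{z:nc<r(z)\le nc+n\}.$$
This number depends only on the latent sample. Both the cube index and the block index of $z$ are nondecreasing in $\pi'(z)$, so
$$\sum_cM_{j,c}\le M_j+q.$$

The measures $P_c$ and $\Gamma_c$ are carried by the graph of $x\mapsto Z_{(nc+i(x))}$. Along this graph, the latent key is a nondecreasing function of the data key. The part of the graph inside $G$ thus meets at most
$$K_{j,c}=N_j+M_{j,c}$$
joint cubes of level $j$. The same bound holds for the graph of $D$ over block $c$. Summing over blocks, the restrictions of $P_E$, $\bar P$, $\Gamma$ and $P_D$ to $G$ together charge at most
$$K_j=2(qN_j+M_j+q)$$
cubes. Since $1/n\le\epsilon^s$ and $1/m\le\epsilon^t$,
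$$\frac{K_j}m\lesssim\frac{N_j}n+\frac{M_j}m\lesssim(2^j\epsilon)^s+(2^j\epsilon)^t+\epsilon^{2\beta}.$$
Since $s,t>2\beta$ and $2^{J_*}\epsilon\le1$, it follows that
$$\sum_{j\le J_*}2^{-j\beta}\sqrt{\frac{K_j}m}\lesssim\epsilon^\beta\sum_{j\le J_*}\Big[(2^j\epsilon)^{\frac s2-\beta}+(2^j\epsilon)^{\frac t2-\beta}+2^{-j\beta}\Big]\lesssim\epsilon^\beta.\tag{8}$$

**Step 3: the three terms of (5).** In each application of Lemma 10 below, the first two terms contribute $\mathcal O(\epsilon^\beta)$, by Step 1 and the choice of $J_*$.

For the third term of (5), condition on the data. Lemma 11, applied to the latent sample, shows that $P_D$ and $\Gamma$ are $(9/m)$-close. Lemma 10 and (8) give $\mathbb E\|\Gamma-P_D\|_\beta\lesssim\epsilon^\beta$.

For the second term, condition on the latent sample. By Lemma 11, $P_c$ and $\Gamma_c$ are $(9/n)$-close. Apply Lemma 10 with the counts $K_{j,c}$ and average over $c$. By concavity,
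$$\frac1q\sum_c\sqrt{\frac{K_{j,c}}n}\le\sqrt{\frac{\sum_cK_{j,c}}m}\le\sqrt{\frac{K_j}m},$$
so (8) again gives the bound $\mathcal O(\epsilon^\beta)$.

The first term vanishes when $q=1$. Otherwise, condition on both samples. Lemmas 10 and 12, (8) and Jensen's inequality give
$$\mathbb E\|P_E-\bar P\|_\beta\lesssim\epsilon^\beta\sqrt{1+m\,\mathbb E\chi(\delta)}.$$

Test functions are bounded by $1$. By Lemma 14, passing from $(D,E)$ to $(\hat D,\hat E)$ therefore changes the expected risk by $\mathcal O(1/n)$, and $1/n\le\epsilon^\beta$. This proves the first claim.

**Step 4: reconstruction.** By Lemma 14, $\hat D(\hat E(X))=D(E(X))=X_{(i(X))}$ outside an event of probability $\mathcal O(1/n)$.

Let $j\le J_0=\lfloor(\log_2n)/s\rfloor\le J$. If $X$ and $X_{(i(X))}$ lie in different level-$j$ cubes, then $X$ has the largest key among those of $X,X_1,\dots,X_n$ that lie in its cube. At most $N_j$ of the $n+1$ points both have this property and lie in $S$. By exchangeability, the event has probability at most $\mu(S^c)+N_j/n$. Hence
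$$\mathbb E\|X-X_{(i(X))}\|^\beta\lesssim2^{-J_0\beta}+\sum_{j\le J_0}2^{-j\beta}\Big(\mu(S^c)+\frac{N_j}n\Big)\lesssim n^{-\beta/s}.\qquad∎$$

## D Proofs from Section 5

### D.1 Proof of Theorem 15

Identify a binary sequence $\omega$ with the point $(\sum_{j\ge1}\omega_j4^{-j^2},0,\dots,0)$, and let $\mathcal K$ be the set of these points. A *depth-$L$ cylinder* is obtained by fixing the first $L$ bits. The $2^L$ cylinders of depth $L$ lie in disjoint segments of length less than $4^{-L^2}$. Thus $\mathcal K$ has Minkowski dimension zero.

For a bounded Borel map $E$, let $E^{(L)}(x)$ be the average of $E$ over the depth-$L$ cylinder containing $x$, under the fair-coin measure.

**Step 1: a random data law.** Fix $n_1\ge2$, and put $n_k=2^{k-1}n_1$ and $N_k=2n_k^p$. Consider the rooted tree in which the root has $N_1$ children and every other vertex has $2^p$ children. Level $k$ then has $N_k$ vertices.

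Let $0=L_0<L_1<\cdots$ be integers, to be chosen in Step 2. Give each level-$k$ vertex an independent, uniformly random string of $L_k-L_{k-1}$ bits. Concatenating the strings along a uniformly random infinite path from the root gives a point of $\mathcal K$. Let $\mu$ be the conditional law of this point given the strings.

For every $k$, the measure $\mu$ is carried by at most $N_k$ cylinders of depth $L_k$. Two independent paths separate almost surely, and after that their bits are independent. So $\mu\otimes\mu$ gives the diagonal expected mass zero, and $\mu$ is almost surely non-atomic.

**Step 2: choosing the depths.** Suppose $L_1,\dots,L_{k-1}$ have been chosen. Write $n=n_k$, $N=N_k$, $\hat E=\hat E_n$ and $\rho=c_\nu N^{-1/t}/4$. Generate the sample $X_1,\dots,X_n$ and a fresh point $X_0$ from independent paths. We claim that $L_k$ can be chosen so that, whatever the later depths are,
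$$\mathbb P\big(\|\hat E(X_0)-\hat E^{(L_k)}(X_0)\|\le\rho\big)\ge\tfrac14.\tag{9}$$
Here the probability includes the random strings.

Let $v_0,\dots,v_n$ be the level-$k$ vertices on the paths. They are independent and uniform. Let $\mathcal G$ be the σ-field generated by these vertices and by the strings at levels below $k$. If $v_i$ differs from all the other vertices, then the bits of $X_i$ after position $L_{k-1}$ are fair coins, independent of $\mathcal G$ and of the other points.

*Case $p=2$.* The vertices are all distinct with probability at least $1-\binom{n+1}2/(2n^2)\ge1/2$. Given this event and $\mathcal G$, the points $X_0,\dots,X_n$ are independent fair-coin continuations of their first $L_{k-1}$ bits. This has two consequences.

1. The law of $(X_0,\hat E)$ given this event does not depend on $L_k,L_{k+1},\dots$.
2. Given also $\mathcal G$, the sample and the seed, the law of $X_0$ is absolutely continuous with respect to the fair-coin measure.

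By the second fact and the martingale convergence theorem, $\hat E^{(L)}(X_0)\to\hat E(X_0)$ almost surely on this event as $L\to\infty$. By the first, we can choose $L_k$ so that the event in (9) has conditional probability at least $1/2$. This proves (9).

*Case $p=1$.* With probability at least $1-n/N=1/2$, we have $v_0\notin\{v_1,\dots,v_n\}$. Given this event, $\mathcal G$, the sample and the seed, $X_0$ is a fair-coin continuation of its first $L_{k-1}$ bits.

The network $\hat E$ has at most $W$ hidden units, where $W$ is not random. Each activation pattern holds on a convex set, so $\hat E$ has at most $2^W$ affine pieces along the first coordinate axis. Its total variation there is at most $2^{W+1}W$. It can therefore oscillate by more than $\rho$ on at most $2^{W+1}W/\rho$ cylinders of depth $L_k$. The conditional probability that $X_0$ lies in one of them is at most
$$2^{W+1}W\rho^{-1}\,2^{-(L_k-L_{k-1})}.$$
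This is at most $1/2$ for large $L_k$, which proves (9).

**Step 3: a test function.** Let $Y=\mu\{x:\|\hat E(x)-\hat E^{(L_k)}(x)\|\le\rho\}$. By (9), $\mathbb EY\ge1/4$, so $\mathbb P(Y\ge1/8)\ge1/8$. The map $\hat E^{(L_k)}$ takes at most $N$ values on the cylinders carrying $\mu$. So on the event $\{Y\ge1/8\}$, the measure $\hat E_\sharp\mu$ gives mass at least $1/8$ to the closed $\rho$-neighborhood of some set of at most $N$ points.

Convolve the indicator of the $2\rho$-neighborhood of this set with a smooth probability kernel, rescaled to be supported in $[-\rho,\rho]^\ell$. The result $g$ takes values in $[0,1]$, equals $1$ on the $\rho$-neighborhood, and vanishes outside the $3\rho$-neighborhood. It satisfies the hypothesis of (2). Since $\nu$ is $t$-spread, $\nu g\le1/16$. Hence, on $\{Y\ge1/8\}$,
$$\|\hat E_\sharp\mu-\nu\|_\beta\ge c_1n_k^{-p\beta/t},\tag{10}$$
where $c_1>0$ depends only on $c_\nu,t,\ell,\beta$.

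**Step 4: fixing the law.** Let $g_k\in[0,1]$ be the conditional probability of (10) given the strings. We have shown that $\mathbb Eg_k\ge1/8$ for every $k$. By Fatou's lemma applied to $1-g_k$, we get $\mathbb E\limsup_kg_k\ge1/8$. Some realization therefore has $\mu$ non-atomic and $\limsup_kg_k\ge1/8$. This proves the first claim with $c_0=c_1/8$. The second follows by taking $n_1=n$ and using $\mathbb Eg_1\ge1/8$. ∎

### D.2 Proof of Proposition 16

Put $\varrho=2^{-d/s}\le1/2$. Let $\lambda$ be the law of $(1-\varrho)\sum_{j\ge0}\varrho^j\omega_j$, where the $\omega_j$ are independent and uniform on $\{0,1\}^d$. At stage $j$, $\lambda$ is an equal mixture of $2^{jd}=\varrho^{-js}$ scaled copies of itself. These copies lie in cubes of side $\varrho^j$ with disjoint interiors.

It follows that $\lambda(B(x,r))\lesssim r^s$, and that the support of $\lambda$ is covered by $\mathcal O(\epsilon^{-s})$ balls of radius $\epsilon$. So $\lambda$ is $s$-spread. For large $A$, every probability measure bounded by $2\lambda$ belongs to $\mathbb M_d^\kappa(s,A)$.

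The support of $\lambda$ has at least two points in $(0,1)^d$. We can therefore choose a smooth $\phi$, compactly supported in $(0,1)^d$, with $|\phi|\le1$, $\lambda\phi=0$ and $c_2=\lambda(\phi^2)>0$.

Choose a stage with $M\in[2n,2^{d+1}n)$ cubes. Their side is $M^{-1/s}$. Let $\phi_Q$ be the copy of $\phi$ rescaled to the cube $Q$. For independent uniform signs $\sigma_Q$, put
$$d\mu_\sigma=\Big(1+\sum_Q\sigma_Q\phi_Q\Big)d\lambda.$$
Then $\mu_\sigma\le2\lambda$, $\mu_\sigma(Q)=1/M$ and $\mu_\sigma\phi_Q=\sigma_Qc_2/M$. Write $\hat\mu=\hat D_\sharp\nu$. Applying (2) to signed sums of the $\phi_Q$ gives
$$\|\hat\mu-\mu_\sigma\|_\beta\gtrsim M^{-\beta/s}\sum_Q\big|\hat\mu\phi_Q-\sigma_Qc_2/M\big|.$$
With probability at least $1-n/M\ge1/2$, no sample falls in a given cube $Q$. The likelihood then does not involve $\sigma_Q$, so $\sigma_Q$ is uniform given the data. Each summand thus has expectation at least $c_2/(2M)$. The risk averaged over $\sigma$ is therefore at least of order $M^{-\beta/s}\asymp n^{-\beta/s}$. ∎
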